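# Sharp robustness margins for long dead times by analytic interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ringh, Karlsson and Lindquist bound the delay margin from below by a Pick test with an outer weight. We show that for long dead times a test of this form is asymptotically exact, provided that the weight is the capacity of the set of uncertain frequency responses. The plant is unstable, rational and single-input single-output, has no imaginary poles or zeros, and is followed by a dead time $h$. Its coefficients and dead time depend smoothly on real parameters. These range over a scaled compact set that contains the nominal value and gives at least three plants that differ to first order. The set need not be convex or connected. We determine the scale at which stabilization by one linear time-invariant controller first becomes impossible, up to a factor $1+o(1)$ as $h\to\infty$. For the plant $1/(s-p)$, the longest stabilizable interval of delays starting at $h$ has length $(4+o(1))e^{-ph}/p$.

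## I. Introduction

An unstable plant with a known dead time can be stabilized by a linear time-invariant (LTI) controller. The controller must predict the plant over the dead time, and this prediction is sensitive to model errors. The mismatch that a given predictor survives has been analysed in, e.g., [5], [6]. We ask how much mismatch the best controller survives.

If only the delay is uncertain and its nominal value is zero, this is the delay margin problem. Middleton and Miller [3] gave upper bounds, and Qi, Zhu and Chen [4] gave lower bounds by analytic interpolation. Ringh, Karlsson and Lindquist [1], [2] improved the latter by using an outer function and a shift. These tests are only sufficient, since they replace the true constraint at each frequency by a disc. The same difficulty arises for other real parameters. For finite parameter sets one meets simultaneous stabilization, which has no rational criterion even for three plants [8].

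We show that for long dead times all these problems have the same answer, under assumptions (A1)–(A3) below. At each frequency, the shape of the uncertainty matters only through one number. For a connected set this number is the logarithmic capacity, and in general it is defined by the Poincaré metric of the complement. With this number as the weight, a single Pick test gives the margin up to a factor tending to one. The converse holds against all LTI controllers, of finite or infinite order. The result is asymptotic, and it does not give the exact margin at a fixed dead time.

Section II states the problem and reviews earlier work. Section III introduces the weight and states the theorem. Its two halves are proved in Sections IV and V, with one estimate deferred to the appendix. Section VI contains examples, Section VII discusses the controller, and Section VIII lists open questions.

## II. The margin problem with dead time

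Let $\mathbb C_+$ be the open right half plane, $\mathbb D$ the open unit disc, and $\mathcal H_\infty$ the bounded analytic functions on $\mathbb C_+$. Controllers belong to the quotient field $\mathcal F(\mathcal H_\infty)$. Stabilization means that the four closed loop transfer functions belong to $\mathcal H_\infty$.

For a real parameter vector $q$, let $P_q=n_q/d_q$, and consider the family
$$
\mathcal P(h,\varepsilon)=\{P_q(s)e^{-(h+t_q)s}\mid q\in\varepsilon Q\}.
$$

**(A1)** The polynomials $n_q,d_q$ are real, $d_q$ is monic of degree $\nu$, and $\deg n_q\le\deg n_0\le\nu$. Their coefficients and the real number $t_q$ are $C^2$ functions of $q$ near $0$, and $t_0=0$.

**(A2)** The polynomials $n=n_0$ and $d=d_0$ are coprime and have no imaginary zeros, and $d$ has a zero in $\mathbb C_+$.

The relative error and its linearization are
$$
\delta_q=\frac{P_q}{P_0}e^{-t_qs}-1,\qquad \Delta_q=\lim_{\varepsilon\to0}\varepsilon^{-1}\delta_{\varepsilon q}.
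$$
Here $nd\Delta_q$ is a polynomial in $s$ that depends linearly on $q$.

**(A3)** The set $Q$ is compact and contains $0$. There are $q_1,q_2\in Q$ such that $0,\Delta_{q_1},\Delta_{q_2}$ are three different functions.

We take $h\ge2$, and $\varepsilon$ so small that $|t_q|\le1$ and $n_q,d_q$ are coprime on $\varepsilon Q$. A family is *stabilizable* if one controller stabilizes all its members. The *margin* is
$$
\varepsilon_{\max}(h)=\inf\{\varepsilon>0\mid \mathcal P(h,\varepsilon)\text{ is not stabilizable}\}.
$$
If $Q$ is star-shaped about $0$, the families are nested, and this is also the supremum of the stabilizable scales.

Put $N_q=n_q/(1+s)^\nu$ and $M_q=d_q/(1+s)^\nu$. By factorization theory [17], a controller stabilizes the nominal plant if and only if it equals $X/Y$, where $X,Y\in\mathcal H_\infty$ and $M_0Y+e^{-hs}N_0X=1$. Its complementary sensitivity function is $T=e^{-hs}N_0X$. It also stabilizes the plant with parameter $q$ if and only if
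$$
\chi_q:=M_qY+e^{-(h+t_q)s}N_qX=\frac{d_q}{d}\,(1+\delta_qT) \tag{1}
$$
is invertible in $\mathcal H_\infty$.

Let $Z$ be the finite set of real $\omega$ at which $0,\Delta_{q_1}(i\omega),\Delta_{q_2}(i\omega)$ are not distinct. Fix $\sigma_0\in(0,1)$ such that $n,d,\Delta_{q_1},\Delta_{q_2}$ and $\Delta_{q_1}-\Delta_{q_2}$ have no zeros with $0<\Re s\le2\sigma_0$. For $q\in Q$ and $0\le\Re s\le\sigma_0$, Taylor's formula gives
$$
|\Delta_q(s)|\le C|1+s|,\qquad |\varepsilon^{-1}\delta_{\varepsilon q}(s)-\Delta_q(s)|\le C\varepsilon|1+s|^2. \tag{2}
$$
Positive constants $C,c$ may change from line to line, but never depend on $h$, $\varepsilon$ or the controller.

### A. Sufficient conditions from discs

By (1) and the small gain theorem, it suffices that $|T(i\omega)|\max_q|\delta_q(i\omega)|$ stays uniformly below one. For a delay interval of length $\varepsilon$, the maximum equals $2\sin(\varepsilon|\omega|/2)$ when $\varepsilon|\omega|\le\pi$, and equals $2$ otherwise. In [1] this weight is extended to an outer function, which reduces the condition to a Pick matrix. The shifts in [1], [2] move the centre of the disc to which $T(i\omega)$ is confined. Disc constraints for plants with dead time are treated in [14].

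### B. Exact conditions

If the forbidden set for $T(i\omega)$ does not depend on frequency, conformal mapping gives exact answers, as for the gain margin [7]. Blondel and coauthors [8], [9] treated three plants through functions that omit two values, and we use this idea in Section V. The exact threshold for one benchmark of that kind was announced only recently [10].

For frequency-dependent sets, Sideris and Safonov [11] proposed a design algorithm based on conformal maps. Helton and Marshall [12] characterized optimizers when the allowed sets are connected and simply connected. Rantzer and Megretski [13] found an infinite-dimensional convex formulation for convex, affine uncertainty. These results do not give a formula for the margin.

## III. Solving the problem using a capacity weight

Let $E\subset\mathbb C$ be compact, with $0\in E$ and at least three points. Let $\Omega_E$ be the component containing $0$ of
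$$
\{y\in\mathbb C\mid 1+\lambda y\ne0\text{ for all }\lambda\in E\}.
$$
Let $\Phi_E:\mathbb D\to\Omega_E$ be the universal covering map with $\Phi_E(0)=0$ and $\Phi_E'(0)>0$. We define
$$
\operatorname{cap}E=1/\Phi_E'(0),
$$
and put $\operatorname{cap}E=0$ for sets with fewer than three points.

The map $-1/\Phi_E$ covers the component containing $\infty$ of the complement of $E$. Hence $\operatorname{cap}E$ is unchanged by rigid motions and scales linearly. For connected $E$ it is the logarithmic capacity [21]: the radius for a disc, and a quarter of the length for a segment. By the Schwarz lemma, it increases with $E$.

We use two classical facts.

**(F1)** (Hejhal [18].) If sets $E_j$ as above converge in the Hausdorff metric to a set $E$ with at least three points, then $\Phi_{E_j}\to\Phi_E$ locally uniformly. This is the kernel theorem for covering maps, since $\Omega_{E_j}\to\Omega_E$ in the sense of Carathéodory.

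**(F2)** (Landau's theorem in sharp form [19].) If $F$ is analytic in $\mathbb D$ and omits $0$ and $1$, then
$$
|F'(0)|\le2|F(0)|\big(\big|\log|F(0)|\big|+a_0\big),\qquad a_0=\frac{\Gamma(1/4)^4}{4\pi^2}\approx4.377 .
$$
Equality holds for the covering map with $F(0)=-1$.

Our weight is
$$
\phi(\omega)=\operatorname{cap}E(\omega),\qquad E(\omega)=\{\Delta_q(i\omega)\mid q\in Q\}.
$$
It is even, and it is continuous outside $Z$ by (F1). For $\omega\notin Z$, put $\lambda_j=\Delta_{q_j}(i\omega)$. Applying (F2) to $\lambda_2(1+\lambda_1\Phi_{E(\omega)})/(\lambda_2-\lambda_1)$, and using (2), we get
$$
\frac{|\lambda_1|}{2\big(a_0+\big|\log|1-\lambda_1/\lambda_2|\big|\big)}\le\phi(\omega)\le C|1+i\omega| .
$$
Thus $\log\phi$ is integrable against $d\omega/(1+\omega^2)$, and $\phi$ is the modulus of the outer function
$$
W(s)=\exp\left[\frac1\pi\int_{-\infty}^\infty\frac{s\log\phi(\omega)}{s^2+\omega^2}\,d\omega\right]. \tag{3}
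$$

The *nodes* are the poles and zeros of $P_0$ in $\mathbb C_+$. For $y$ analytic in $\mathbb C_+$, let $Jy\in\mathbb C^L$ list the derivatives of $y$ at each node $v$, of orders less than its multiplicity $m(v)$. Let $e_h\in\mathbb C^L$ consist of these derivatives of $e^{hs}$ at the poles, and of zeros at the other nodes. Nominal stability implies
$$
e^{hs}T\in\mathcal H_\infty,\qquad J(e^{hs}T)=e_h. \tag{4}
$$

For an outer function $w$, define a norm on $\mathbb C^L$ by
$$
\|a\|_w=\min\{\|wy\|_{\mathcal H_\infty}\mid y\text{ analytic in }\mathbb C_+,\ Jy=a\}.
$$
This is a Nevanlinna–Pick problem. Its value depends continuously on $Jw$, and the optimal $wy$ is unique and rational [20]. Put $\gamma(h)=\|e_h\|_W$. By equivalence of norms,
$$
c\,\gamma(h)\le\max_p h^{m(p)-1}e^{h\Re p}\le C\gamma(h), \tag{5}
$$
where $p$ ranges over the unstable poles.

If the nodes $v_j$ are simple, then $\gamma(h)$ is the least $\gamma$ for which the Pick matrix
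$$
\left[\frac{\gamma^2-w_j\bar w_k}{v_j+\bar v_k}\right]_{j,k=1}^L \tag{6}
$$
is positive semidefinite. Here $w_j=W(v_j)e^{hv_j}$ at the poles and $w_j=0$ at the zeros.

**Theorem 1.** *Assume (A1)–(A3). Let $h\to\infty$ and $\varepsilon\gamma(h)\to\kappa\in[0,\infty)$ along a sequence of pairs $(h,\varepsilon)$.*

1. *If $\kappa<1$, then $\mathcal P(h,\varepsilon)$ is eventually stabilizable by a proper real rational controller.*
2. *If $\kappa>1$, then eventually no controller in $\mathcal F(\mathcal H_\infty)$ stabilizes $\mathcal P(h,\varepsilon)$.*

*Consequently,*
$$
\lim_{h\to\infty}\varepsilon_{\max}(h)\,\gamma(h)=1 .
$$

Capacities and outer functions combine in a similar way in the Szegő–Widom asymptotics of extremal polynomials [16]. Here the capacity is taken separately at each frequency, in the plane of values.

## IV. Attaining the bound

We prove part 1. At each frequency we choose an analytic disc in the allowed region, and we let $e^{-ih\omega}$ run around its boundary. This adapts the approximate solution of Riemann–Hilbert problems by Forstnerič and Globevnik [15], with the dead time providing the fast rotation.

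It suffices to argue along subsequences, so assume $\varepsilon e_h\to a$. Then $\|a\|_W=\kappa<1$. Put $r=\nu+2$.

*Step 1: a rational interpolant.* For $0<\eta\le1$, let
$$
E_\eta(\omega)=\big(E(\omega)+\eta\bar{\mathbb D}\big)\cup\eta|1+i\omega|^r\,\bar{\mathbb D},\qquad \phi_\eta(\omega)=\operatorname{cap}E_\eta(\omega).
$$
For large $|\omega|$, the second set in the union contains the first. By (F1), the even function $\phi_\eta(\omega)/|1+i\omega|^r$ is therefore positive and continuous on $\mathbb R\cup\{\infty\}$.

Weierstrass approximation and spectral factorization give a real rational $w_\eta$, positive on the positive axis, such that $(1+s)^{-r}w_\eta$ is invertible in $\mathcal H_\infty$ and
$$
\phi_\eta(\omega)\le|w_\eta(i\omega)|\le(1+\eta)\phi_\eta(\omega).
$$
As $\eta\to0$, we have $\phi_\eta\to\phi$ outside $Z$, with $\phi\le\phi_\eta\le C|1+i\omega|^r$. Dominated convergence in (3) shows that $w_\eta\to W$ locally uniformly.

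Fix $\eta$ with $\|a\|_{w_\eta}<1$, and let $g$ be the optimal interpolant. It is rational, it is real by uniqueness, and
$$
Jg=a,\qquad(1+s)^rg\in\mathcal H_\infty,\qquad\sup_\omega\phi_\eta(\omega)|g(i\omega)|<1. \tag{7}
$$

*Step 2: a family of discs.* For $|\zeta|\le1$, define
$$
U(\omega,\zeta)=\Phi_{E_\eta(\omega)}\big(\zeta\phi_\eta(\omega)g(i\omega)\big)=g(i\omega)\zeta+\sum_{j\ge2}\alpha_j(\omega)\zeta^j .
$$
By (F1), $U$ is continuous. For large $|\omega|$ the covering map is linear, so the $\alpha_j$ vanish outside a common compact set. By (7) and Cauchy's estimates, the series converges uniformly. Also, $\alpha_j(-\omega)=\overline{\alpha_j(\omega)}$.

By construction, $1+\Delta_q(i\omega)U(\omega,\zeta)$ never vanishes. It tends to one as $|\omega|\to\infty$, uniformly in $q$ and $\zeta$. Hence there is $\rho>0$ such that
$$
|1+\Delta_q(i\omega)U(\omega,\zeta)|\ge\rho\qquad(q\in Q,\ \omega\in\mathbb R,\ |\zeta|\le1). \tag{8}
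$$

*Step 3: a causal approximation.* Let $\theta>0$. Fourier transforms of compactly supported integrable functions are dense among continuous functions vanishing at infinity. We can therefore choose real integrable functions $k_2,\dots,k_{j_0}$, supported in some interval $[-h_1,h_1]$, such that
$$
b_j(s)=(1+s)^{-r}\int k_j(t)e^{-st}dt
$$
satisfy
$$
\Big|U(\omega,\zeta)-g(i\omega)\zeta-\sum_{j=2}^{j_0}b_j(i\omega)\zeta^j\Big|\le\theta|1+i\omega|^{-r}\qquad(|\zeta|\le1).
$$
For $h\ge h_1$, set
$$
y_h=g+\sum_{j=2}^{j_0}b_je^{-(j-1)hs}+\frac{\pi_h}{(1+s)^{L+r}},\qquad T=\varepsilon^{-1}e^{-hs}y_h. \tag{9}
$$
Here $\pi_h$ is the real polynomial of degree less than $L$ for which $Jy_h=\varepsilon e_h$.

The sum in (9) tends to zero locally uniformly in $\mathbb C_+$, and $\varepsilon e_h\to Jg$. Hence $\pi_h\to0$, and
$$
|\varepsilon T(i\omega)-U(\omega,e^{-ih\omega})|\le(\theta+o(1))\,|1+i\omega|^{-r}. \tag{10}
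$$
Moreover, $(1+s)^ry_h\in\mathcal H_\infty$. The functions $X=y_h/(\varepsilon N_0)$ and $Y=(1-T)/M_0$ are therefore analytic in $\mathbb C_+$ and continuous on $\bar{\mathbb C}_+\cup\{\infty\}$, with $X(\infty)=0$ and $Y(\infty)=1$. They define a controller for the nominal plant.

*Step 4: robust stability.* By (2) and (10), if $\theta$ is small enough then eventually
$$
|\delta_{\varepsilon q}(i\omega)T(i\omega)-\Delta_q(i\omega)U(\omega,e^{-ih\omega})|\le\rho/2
$$
for all $q\in Q$ and all $\omega$. By (8), the closed curves
$$
\omega\mapsto1+\Delta_q(i\omega)U(\omega,te^{-ih\omega}),\qquad0\le t\le1,
$$
avoid zero and form a homotopy to a constant. Also, $d_{\varepsilon q}/d\to1$ uniformly on the axis.

By (1), $\chi_{\varepsilon q}$ thus has winding number zero and modulus at least $\rho/4$ on the axis. The argument principle and the maximum principle give $|\chi_{\varepsilon q}|\ge\rho/4$ in $\bar{\mathbb C}_+$.

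Finally, approximate $X$ and $Y$ uniformly by stable real rational functions. If the approximation is close enough, all the functions $M_qY+e^{-(h+t_q)s}N_qX$, $q\in\varepsilon Q$, remain invertible, and $Y(\infty)\ne0$. This proves part 1. ∎

## V. No controller does better

We prove part 2. Suppose that stabilizing controllers exist along a subsequence, and put $y_h=\varepsilon e^{hs}T$. By (4), $\|Jy_h\|_W\to\kappa$. We show that a further subsequence converges locally uniformly to a function $y$ with $\|Wy\|_{\mathcal H_\infty}\le1$. This forces $\kappa\le1$.

The difficulty is that the allowed regions may be unbounded and multiply connected, so stability gives no uniform bound for $\varepsilon T$ on the axis. It does give one at distance of order $1/h$ from the axis. Let
$$
\ell(s)=(1+s)^{1/2}+\sum_{\beta\in Z}(s-i\beta)^{-1/2}.
$$
Each term has argument in $(-\pi/4,\pi/4)$. Thus $|\ell|$ is within a factor $\sqrt2$ of the sum of the moduli of the terms.

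**Lemma 2.** *Assume (A1)–(A3). Suppose that $h\to\infty$, that $\varepsilon\gamma(h)$ is bounded, and that $T$ comes from a controller stabilizing $\mathcal P(h,\varepsilon)$. Then there are constants $x_0\ge1$ and $C$ such that eventually*
$$
|\delta_{\varepsilon q_1}(s)T(s)|\le e^{-h\Re s+C|\ell(s)|}\qquad\text{for }x_0/h\le\Re s\le\sigma_0 .
$$

The proof is in the appendix. Here and there, subscripts $0,1,2$ on $n,d,t,\delta,\chi$ refer to the parameter values $0,\varepsilon q_1,\varepsilon q_2$.

*Step 1: freezing the frequency.* Fix $\omega\notin Z$ and consider
$$
f_h(\zeta)=\varepsilon T(i\omega+\zeta/h),\qquad\zeta\in\mathbb C_+.
$$
By (2), $\varepsilon^{-1}\delta_{\varepsilon q}(i\omega+\zeta/h)\to\Delta_q(i\omega)$ locally uniformly in $\zeta$. Lemma 2 therefore gives
$$
\limsup_{h\to\infty}|f_h(\zeta)|\le C_\omega e^{-\Re\zeta}\qquad(\Re\zeta\ge x_0). \tag{11}
$$
Evaluate the function
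$$
F=\frac{\delta_2(1+\delta_1T)}{\delta_2-\delta_1}=1+\frac{\delta_1(1+\delta_2T)}{\delta_2-\delta_1}
$$
at $i\omega+\zeta/h$. By (1), on each compact set of $\zeta$ it is eventually analytic and omits $0$ and $1$. It is affine in $f_h$, with coefficients that converge to constants and a nonzero limiting slope. By Montel's theorem and (11), the sequence $f_h$ is locally bounded.

Let $f$ be any subsequential limit. It satisfies the bound in (11). By Hurwitz's theorem, $1+\lambda f$ has no zeros for any $\lambda\in E(\omega)$. Since $f\to0$ as $\Re\zeta\to\infty$, its image lies in $\Omega_{E(\omega)}$.

Lift $f$ as $f=\Phi_{E(\omega)}\circ\psi$ with $\psi:\mathbb C_+\to\mathbb D$, using the local inverse of $\Phi_{E(\omega)}$ at $0$ when $\Re\zeta$ is large. Then $e^\zeta\psi(\zeta)$ is bounded, so the Phragmén–Lindelöf principle gives $|\psi(\zeta)|\le e^{-\Re\zeta}$. Consequently, for every $x\ge x_0$,
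$$
\limsup_{h\to\infty}|y_h(i\omega+x/h)|\le\rho_x(\omega):=\max_{|z|=e^{-x}}\left|\frac{\Phi_{E(\omega)}(z)}z\right|. \tag{12}
$$
As $x\to\infty$, $\rho_x(\omega)$ decreases to $1/\phi(\omega)$.

*Step 2: integrating over frequency.* Define
$$
G_h=\frac{\varepsilon^{-1}\delta_1\,nd_1\,e^{-|t_1|s}}{(1+s)^{2\nu+1}},\qquad G=\frac{nd\,\Delta_{q_1}}{(1+s)^{2\nu+1}}.
$$
Both belong to $\mathcal H_\infty$, and $G_h\to G$ locally uniformly in $\bar{\mathbb C}_+$. By Lemma 2, for fixed $x\ge x_0$ and large $h$,
$$
\log|(y_hG_h)(i\omega+x/h)|\le\ell^*(\omega):=C\Big((1+|\omega|)^{1/2}+\sum_{\beta\in Z}|\omega-\beta|^{-1/2}\Big).
$$
The majorant does not depend on $x$, and it is integrable against $d\omega/(1+\omega^2)$.

In the half plane $\Re s>x/h$, the function $\log|y_hG_h|$ is at most the Poisson integral of its boundary values. Thus $y_hG_h$ is locally bounded in $\mathbb C_+$. So is $y_h$, by the maximum principle near the finitely many zeros of $G$. Pass to a subsequence with $y_h\to y$.

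Let $\mathsf P_s$ be the Poisson kernel at $s$. Fatou's lemma and (12) give
$$
\log|y(s)G(s)|\le\int\min\big\{\ell^*(\omega),\ \log\big(|G(i\omega)|\rho_x(\omega)\big)\big\}\,\mathsf P_s(\omega)\,d\omega .
$$
Write $G=B_GG_o$, with $B_G$ a finite Blaschke product and $G_o$ outer. Letting $x\to\infty$ and using monotone convergence, we obtain $|yG|\le|G_o/W|$, that is, $|B_GWy|\le1$.

Since $Wy$ is analytic, the maximum principle gives $|Wy|\le1$. Hence $\kappa=\|Jy\|_W\le1$. This proves part 2, and with it Theorem 1. ∎

## VI. Examples

We first evaluate $\gamma(h)$ in two common cases. Let $B$ be the real Blaschke product formed from all nodes except the rightmost poles. After $e_h$ is normalized, its entries at these nodes tend to zero. The slower unstable poles therefore act asymptotically as nonminimum phase zeros.

Suppose that there is only one rightmost pole $p$, necessarily real, with multiplicity $m$. Only the derivative of order $m-1$ at $p$ survives the normalization. For the limiting data, the optimal $Wy$ is a multiple of $B(s)\big((s-p)/(s+p)\big)^{m-1}$. Hence
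$$
\gamma(h)\sim\frac{W(p)}{|B(p)|}\,\frac{(2ph)^{m-1}}{(m-1)!}\,e^{ph}. \tag{13}
$$

Suppose instead that the rightmost poles are a simple pair $p,\bar p$ with $\Im p>0$. Put $w=W(p)e^{ph}/B(p)$. Setting the determinant of the $2\times2$ Pick matrix for the values $w,\bar w$ to zero gives
$$
\gamma(h)\sim|w|\big(\xi+\sqrt{1+\xi^2}\big),\qquad\xi=\frac{\Re p}{\Im p}\,|\sin\arg w| .
$$
The exponential decay of the margin is then modulated periodically in $h$.

### A. The delay margin at a long dead time

Let $P$ be a proper real rational plant satisfying (A2). Let $\tau_{\max}(h)$ be the supremum of the $\bar\tau$ for which one controller stabilizes $Pe^{-\tau s}$ for all $\tau\in[h,h+\bar\tau]$.

Here $Q=[0,1]$ and $\Delta_q=-qs$. The set $E(\omega)$ is a segment of length $|\omega|$, so $W(s)=s/4$. In the situation of (13),
$$
\tau_{\max}(h)\sim\frac{4|B(p)|}{p}\,\frac{(m-1)!}{(2ph)^{m-1}}\,e^{-ph}.
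$$
For two of the test plants in [1], this gives
$$
\begin{aligned}
P&=\frac{s-z}{s-p},\quad z,p>0,\ z\ne p: &\tau_{\max}(h)&\sim\frac4p\left|\frac{z-p}{z+p}\right|e^{-ph},\\
P&=\frac1{(s-p_1)(s-p_2)},\quad p_1>p_2>0: &\tau_{\max}(h)&\sim\frac4{p_1}\,\frac{p_1-p_2}{p_1+p_2}\,e^{-p_1h}.
\end{aligned}
$$

The outer function of the disc weight in Section II-A, divided by $\varepsilon$, tends to $s$. That test thus certifies asymptotically one quarter of the true margin.

### B. The number of controllers needed for a range of delays

**Corollary 3.** *Let $P$ be a proper real rational plant satisfying (A2). Let $\mathcal N(H)$ be the least number of stabilizable intervals of delays that cover $[0,H]$. With $W(s)=s/4$,*
$$
\mathcal N(H)\sim\int_0^H\gamma(h)\,dh\qquad(H\to\infty).
$$
*In particular, $\mathcal N(H)\sim e^{pH}/4$ for $P=1/(s-p)$.*

*Proof.* The vector $e_{h+t}$ is obtained from $e_h$ by a matrix that depends only on $t$ and tends to the identity as $t\to0$. Hence $\gamma(h+t)/\gamma(h)\to1$ as $t\to0$, uniformly in $h$.

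Let $0<\eta<1$. By Theorem 1 there is $h_0$ such that every stabilizable interval $I\subset[h_0,\infty)$ has $\int_I\gamma\le1+\eta$, and every interval there with $\int_I\gamma\le1-\eta$ is stabilizable.

Each single delay admits a strictly proper stabilizing controller, which also stabilizes nearby delays. So finitely many stabilizable intervals cover $[0,h_0]$. Since $\int_0^H\gamma\to\infty$, the result follows. ∎

### C. Other uncertainties

Let the nominal plant be $e^{-hs}/(s-p)$. Then $\varepsilon_{\max}(h)\sim e^{-ph}/W(p)$.

| Uncertainty | $W(s)$ | $\lim e^{ph}\varepsilon_{\max}(h)$ |
|---|---|---|
| gain in $[1,1+\varepsilon]$ | $1/4$ | $4$ |
| pole in $[p,p+\varepsilon]$ | $1/(4(s+p))$ | $8p$ |
| delay in $[h,h+\varepsilon]$ | $s/4$ | $4/p$ |
| delay in $\{h,h+\varepsilon/2,h+\varepsilon\}$ | $s/(2a_0)$ | $2a_0/p\approx8.75/p$ |

The first line agrees with the exact gain margin $\big((1+e^{-ph})/(1-e^{-ph})\big)^2$ given by the method of [7]. The last line uses $\operatorname{cap}\{-1,0,1\}=1/a_0$, which follows from the equality case in (F2).

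Several parameters are treated in the same way. If the gain lies in $[1,1+\varepsilon]$ and the delay in $[h,h+\varepsilon]$, then $\phi(\omega)$ is the logarithmic capacity of a rectangle with sides $1$ and $|\omega|$.

## VII. On the control implementation

Before the final rational approximation, and apart from a vanishing correction, the closed loop (9) is
$$
\varepsilon T=g\,e^{-hs}+b_2e^{-2hs}+\dots+b_{j_0}e^{-j_0hs}.
$$
The first term is an ordinary $\mathcal H_\infty$ dead-time design, which may violate the small gain condition. The other terms are echoes at multiples of the dead time. Their effect on the interpolation conditions is exponentially small. On the imaginary axis, however, they bend the circle traced by the first term around the forbidden set.

For a delay interval, the covering map is a Koebe function, and the response being approximated is
$$
\varepsilon sT=\frac{4\psi}{(1+\psi)^2},\qquad\psi=Wg\,e^{-hs}.
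$$
The construction gives no bound on the order of the rational controller.

## VIII. Conclusions and future directions

Under (A1)–(A3), the margin for real parametric uncertainty at a long dead time is given asymptotically by one Nevanlinna–Pick problem with a capacity weight. This includes delay intervals, nonconvex parameter sets and finite families of plants.

The proof gives no rate of convergence, and explicit error bounds would be useful for design. Imaginary poles and multivariable plants are also not covered.

## Appendix

We assume the hypotheses of Lemma 2. By (5), $\varepsilon$ is exponentially small in $h$.

### A. A local estimate

For distinct $j,k\in\{0,1,2\}$, put
$$
A_{jk}=\varepsilon^{-1}\big(n_jd_ke^{-t_js}-n_kd_je^{-t_ks}\big).
$$
By (1), $\chi_j$ is linear in the pair $(d_j,n_je^{-t_js})$, and $\chi_0=1$. Therefore
$$
A_{12}+A_{20}\chi_1+A_{01}\chi_2=0. \tag{14}
$$

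Each $A=A_{jk}$ converges locally uniformly in $\mathbb C$ to the nonzero polynomial $A^0=nd(\Delta_{q_j}-\Delta_{q_k})$, where $q_0=0$. For $|\Re s|\le2$, Taylor's formula gives
$$
|A|\le C(1+|s|)^{2\nu+1},\qquad|A-A^0|\le C\varepsilon(1+|s|)^{2\nu+2}. \tag{15}
$$
Moreover, $A$ solves the differential equation
$$
(\partial_s+t_j)^{2\nu+1}(\partial_s+t_k)^{2\nu+1}A=0 \tag{16}
$$
of order $k_0=4\nu+2$.

**Lemma 4.** *Fix $x_0\ge1$. Put $\sigma=x_0/h$ and $s_0=\sigma+i\omega$, and let $u$ be any analytic logarithm of $\chi_1$. For large $h$ and all real $\omega$,*
$$
|u(s_0-\sigma/2)|\le C_1\max_{|t|\le\sigma}|u(s_0+it)|+C|\ell(s_0)|,
$$
*where $t$ is real and $C_1$ depends only on $\nu$.*

*Proof.* Let $\|A\|$ be the maximum of $|A|$ on $|s-s_0|\le\sigma$. We first show that
$$
\big|\log\|A\|\big|\le C|\ell(s_0)|. \tag{17}
$$
The upper bound for $\|A\|$ follows from (15). For the lower bound there are two cases.

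Let $|\omega|\le h$. By the choice of $\sigma_0$,
$$
|A^0(s_0)|\ge c\min\{1,\operatorname{dist}(s_0,iZ)\}^{k_0}\ge ch^{-k_0}.
$$
The error in (15) is exponentially small, so $|A(s_0)|\ge|A^0(s_0)|/2$. This gives (17).

Let $|\omega|>h$. The vector $\mathbf A=(A,A',\dots,A^{(k_0-1)})$ satisfies $\mathbf A(s)=e^{s\mathsf M}\mathbf A(0)$, where $\mathsf M$ is the companion matrix of (16). This matrix is bounded and has real eigenvalues. Its Schur form gives $\|e^{s\mathsf M}\|\le C(1+|s|)^{k_0}$ for $|\Re s|\le2$.

Since $A^0\not\equiv0$ has degree less than $k_0$, we have $|\mathbf A(0)|\ge c$. Hence $|\mathbf A(s_0)|\ge c|\omega|^{-k_0}$. Cauchy's estimates give
$$
\|A\|\ge c\sigma^{k_0}|\omega|^{-k_0}\ge c|\omega|^{-2k_0},
$$
and (17) follows again.

Now use the variable $z=(s-s_0)/\sigma$. In this variable the lower order coefficients of (16) tend to zero. Thus, on $|z|\le1$, each $A/\|A\|$ is within $o(1)$ of a polynomial of degree less than $k_0$ and maximum modulus one. This holds uniformly in $\omega$.

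The three polynomials corresponding to (14) have fewer than $3k_0$ zeros in total. Put $c_1=1/(48k_0)$. There is then $r_0\in[1/2,3/4]$ such that the annulus $\big||z|-r_0\big|\le c_1$ has distance at least $c_1$ from all these zeros. Factoring the polynomials shows that each has modulus at least $(1+2/c_1)^{-k_0}$ on the annulus. For large $h$, each $|A|/\|A\|$ is at least half as large there.

Put $R=-A_{20}/A_{12}$. By (14), $F=Re^u$ is analytic on the annulus and omits $0$ and $1$. On the circle $|z|=r_0$, (17) gives $\big|\log|R|\big|\le C|\ell(s_0)|$, and Cauchy's estimates give $|R^{-1}dR/dz|\le C$.

Apply (F2) to discs of radius $c_1$ centred on this circle. We obtain
$$
|du/dz|\le(2/c_1)|u|+C|\ell(s_0)|\qquad(|z|=r_0).
$$
Grönwall's inequality along the circle, starting at $z=ir_0$, bounds $|u|$ on the circle as claimed. The maximum principle extends the bound to $z=-1/2$. ∎

### B. Proof of Lemma 2

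Outside the discs $|s-p|<1/h$ around the unstable poles, $d_1/d\to1$ uniformly in $\bar{\mathbb C}_+$. Let $b$ be its principal logarithm there. On the circle $|s-p|=2/h$ we have $|b|\le C\varepsilon h^{m(p)}$.

For each fixed controller, $e^{(h-1)s}\delta_1T$ is bounded for large $\Re s$. Choose the branch of $u=\log\chi_1$ so that $v=u-b$ is the principal logarithm of $1+\delta_1T$ for large $\Re s$. Then $e^{(h-1)s}v$ is bounded there too.

To remove the singularities at the poles, let
$$
S(s)=\sum_p\frac1{2\pi i}\oint_{|\zeta-p|=2/h}\frac{e^{(h-1)\zeta}b(\zeta)}{s-\zeta}\,d\zeta
$$
for $s$ outside the circles. This is the sum of the Laurent principal parts of $e^{(h-1)s}b$. Hence
$$
V=e^{(h-1)s}v+S
$$
extends analytically to $\mathbb C_+$. In the strip $0\le\Re s\le\sigma_0$, (5) gives
$$
|b|\le C,\qquad|S|\le C\varepsilon\sum_ph^{m(p)-1}e^{h\Re p}\le C. \tag{18}
$$

Let $\sigma=x_0/h$, with $x_0$ to be chosen. Since $\chi_1$ is invertible in $\mathcal H_\infty$, the derivative $u'=\chi_1'/\chi_1$ is bounded on $\Re s\ge\sigma/2$. Integrating along horizontal lines from large $\Re s$ shows that $u$ is bounded there, and therefore so is $V$. Thus
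$$
\mu=\sup_{\Re s\ge\sigma/2}|V(s)/\ell(s)|
$$
is finite, although so far its value may depend on the controller. By the maximum principle, $\mu$ equals the supremum on the line $\Re s=\sigma/2$.

On the line $\Re s=\sigma$, for large $h$, (18) gives
$$
|u|\le(2e^{-x_0}\mu+C)|\ell| .
$$
On the set $\{|s-s_0|\le\sigma,\ \Re s\ge\sigma/2\}$, the function $|\ell|$ varies by at most an absolute factor. Lemma 4 therefore yields
$$
|u|\le(C_2e^{-x_0}\mu+C)|\ell|\qquad\text{on }\Re s=\sigma/2,
$$
where $C_2$ depends only on $\nu$.

On this line, $|V|\le e^{x_0/2}(|u|+|b|)+|S|$. Hence
$$
\mu\le C_2e^{-x_0/2}\mu+Ce^{x_0/2}.
$$
Fix $x_0\ge1$ with $C_2e^{-x_0/2}\le1/2$. Since $\mu$ is finite, we conclude that $\mu\le C$.

By (18), it follows that $|v|\le C|\ell|e^{-h\Re s}$ for $x_0/h\le\Re s\le\sigma_0$. Finally,
$$
|\delta_1T|=|e^v-1|\le|v|e^{|v|}\le e^{-h\Re s+2C|\ell|},
$$
which proves the lemma. ∎
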